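# Optimizing a Brownian in Every Direction at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many adaptive evaluations of a Brownian path $W:[0,1]\to\mathbb R^d$ are needed to maximize all its one-dimensional projections simultaneously, that is, to find its convex hull. For fixed $d\ge2$, accuracy $\varepsilon$ and failure probability $\varepsilon$, the answer is $(1+o(1))\frac{2^{d+1}}{d!}\ln^{d+1}(1/\varepsilon)$ in expectation. An optimistic algorithm attains this number, and no algorithm improves even the constant. The constant comes from a geometric estimate: the expected time that the path spends within distance $x$ of the boundary of its hull is asymptotic to $\frac{2^{d+1}}{(d-1)!}x^2\ln^{d-1}(1/x)$.

## 1 Introduction to Brownian optimization in all directions

Let $W$ be a standard Brownian motion on $[0,1]$ with values in $\mathbb R^d$, $d\ge2$, and let $K$ be the convex hull of its path. For a unit vector $u$ and a closed set $T\subset[0,1]$, write
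$$M_T(u)=\max_{t\in T}\langle u,W(t)\rangle,\qquad M=M_{[0,1]}.$$
An algorithm chooses times one after another, possibly at random, observes the vector $W(t)$ at each, and stops after $N$ evaluations. Let $T$ consist of the chosen times and $0$. We call $T$ an *$\varepsilon$-solution* if $M(u)-M_T(u)\le\varepsilon$ for **every** unit vector $u$. The algorithm is *$(\varepsilon,\delta)$-correct* if this holds with probability at least $1-\delta$. We seek the infimum $N^*(\varepsilon,\delta)$ of $\mathbb E[N]$ over such algorithms.

**Motivation** Grill, Valko and Munos (2018) motivate Brownian optimization by the retrieval of the peak of a stored stock price with few memory reads. With $d$ stocks, one would like to read a few records once and then answer this question for any portfolio named later. An $\varepsilon$-solution does that. Equivalently, $\operatorname{conv}W(T)$ is within Hausdorff distance $\varepsilon$ of $K$, so $T$ contains an $\varepsilon$-maximizer of $f\circ W$ for every convex 1-Lipschitz $f$.

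**Prior work** For one direction, non-adaptive methods with $n$ evaluations have mean error of order at least $n^{-1/2}$ (Ritter, 1990). Calvin, Hefter and Herzwurm (2017) beat every polynomial rate adaptively. The algorithm OOB of Grill et al. (2018), which builds on Munos (2011), needs $O(\ln^2(1/\varepsilon))$ evaluations when $\delta=\varepsilon$. Calvin (2007) gave a lower bound of order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. Running OOB separately on a net of directions costs a power of $1/\varepsilon$, and we know of no earlier study of the simultaneous problem.

The geometry of the hull is better explored. Its facets were studied by Barndorff-Nielsen and Baxter (1963) for random walks, and by Eldan (2014) and Randon-Furling and Wespi (2017) for Brownian motion. Kabluchko, Vysotsky and Zaporozhets (2017) showed that the hull of an $n$-step walk has asymptotically $\frac{2}{(d-1)!}\ln^{d-1}n$ vertices on average. Closest to our geometric estimate, Kabluchko (2026) found the probability that a prescribed point lies outside the hull of a Brownian motion or bridge.

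**Our contribution** We determine $N^*(\varepsilon,\delta)$ up to a factor $1+o(1)$ whenever $\delta$ decays faster than every power of $1/\ln(1/\varepsilon)$. Each additional dimension costs exactly one logarithm. The lower bound applies even to estimators that may output any convex body.

**The near-optimal times** Grill et al. count the points that are nearly optimal for one direction. We must measure the times that are $x$-optimal for *some* direction. Lemma 2 shows that this union over the whole sphere is larger by only a factor of order $\ln^{d-1}(1/x)$, and it gives the exact constant.

## 2 An optimistic algorithm for the Brownian hull

Define the *depth* of $z\in\mathbb R^d$ relative to $T$ by
$$D(z,T)=\min_{|u|=1}\big(M_T(u)-\langle u,z\rangle\big).$$
It is 1-Lipschitz in $z$ and nondecreasing in $T$. Inside $\operatorname{conv}W(T)$, it is the distance to the boundary. The set $T$ is an $\varepsilon$-solution exactly when $D(W(t),T)\ge-\varepsilon$ for all $t$.

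Our basic routine, OOH (optimistic optimization of the hull), has a width parameter $w$. It presumes that on $I=[a,b]$ the path stays within $\sqrt{w|I|}$ of $W(a)$. The largest gain that $I$ could then bring in any direction is
$$G_I=\sqrt{w|I|}-D(W(a),T).$$

> **Algorithm 1: OOH($w$)**
> 1. Evaluate $W(1)$. Set $T=\{0,1\}$ and $\mathcal I=\{[0,1]\}$.
> 2. Pick $I\in\mathcal I$ with the largest $G_I$. If $G_I\le\varepsilon$, stop.
> 3. Evaluate $W$ at the midpoint of $I$, add this time to $T$, replace $I$ by its halves, and go to 2.

To reach the optimal constant, we explore with a small width and then certify the result on carefully spaced grids. Put
$$\lambda=\ln\frac1\delta,\qquad \eta=\varepsilon\delta,\qquad L=\ln\frac1\eta,\qquad \kappa=\Big(\frac{\ln L}{\lambda}\Big)^{1/8},$$
$$w_0=\kappa^4\lambda,\qquad w_1=\kappa^2\lambda,\qquad w_2=40dL,\qquad n_{\max}=e^{\kappa^6\lambda}.$$

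> **Algorithm 2: certified OOH**
> 1. *Explore.* Run OOH($w_1$), obtaining $\mathcal I$ and $T_1$.
> 2. *Certify.* For each $I=[a,b]\in\mathcal I$, let $r_I=D(W(a),T_1)+\varepsilon$. Cut $I$ into $k_I=\lceil(1+6\kappa)\lambda|I|/(2r_I^2)\rceil$ equal cells and evaluate $W$ at their endpoints.
> 3. *Test.* Stop if $|W(t)-W(a)|\le\kappa r_I$ for every $I=[a,b]\in\mathcal I$ and every evaluated $t\in I$.
> 4. *Fall back.* If the test fails, or as soon as steps 1–2 request more than $n_{\max}$ evaluations, run OOH($w_2$) afresh.

## 3 Guarantees: certified OOH is correct and optimal

**Theorem 1.** *Fix $d\ge2$. Let $\varepsilon\to0$, with $\delta=\delta(\varepsilon)$ such that $\ln(1/\delta)/\ln\ln(1/\varepsilon)\to\infty$. Then*
$$N^*(\varepsilon,\delta)=(1+o(1))\,\frac{2^{d+1}}{d!}\,\ln^d\frac1\varepsilon\,\ln\frac1\delta ,$$
*and Algorithm 2 attains this value.*

For $\delta=\varepsilon$, the planar hull thus costs asymptotically $4\ln^3(1/\varepsilon)$ evaluations and the three-dimensional hull $\frac83\ln^4(1/\varepsilon)$. Extrapolating beyond the observed points does not help.

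**Corollary 1.** *The same asymptotic holds for algorithms that may output any convex body $\hat K$, required to be within Hausdorff distance $\varepsilon$ of $K$ with probability at least $1-\delta$.*

**Remark 1.** Calvin et al. (2017) measure the error in mean. By Markov's inequality, mean Hausdorff error $\varepsilon^2$ implies $(\varepsilon,\varepsilon)$-correctness. By Cauchy–Schwarz, $(\varepsilon,\varepsilon^2)$-correctness implies mean error $O(\varepsilon)$. Hence the best mean error with $n$ evaluations on average is $\exp(-\Theta(n^{1/(d+1)}))$.

## 4 Analysis and proof of Theorem 1

Throughout, $\varepsilon$ is small and constants $c,C$ depend only on $d$. We write $A\preceq B$ for $A\le L^CB$. A quantity is *negligible* if it is eventually below every power of $1/L$. The assumption on $\delta$ gives $\lambda/\ln L\to\infty$. Thus $\kappa\to0$, and $e^{-c\kappa^6\lambda}=L^{-c/\kappa^2}$ is negligible. Also $1/\kappa\le L$.

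**Definition 1.** An interval $I=[a,b]$ is *$w$-tame* if $|W(t)-W(a)|\le\sqrt{w|I|}$ on $I$. Event $\mathcal C$ is that all dyadic intervals of length at least $\eta^3$ are $w_2$-tame.

The reflection principle, applied to each coordinate, and a union bound give
$$\mathbb P[I\text{ is not }w\text{-tame}]\le2d\,e^{-w/(2d)},\qquad \mathbb P[\mathcal C^c]\le4d\,\eta^{17}.\tag{1}$$
OOH($w$) splits $I$ only if $w|I|>\varepsilon^2$. For $w\le w_2$, all its intervals therefore have length at least $\eta^3$.

**Definition 2.** Let $D_t=D(W(t),[0,1])$ be the distance from $W(t)$ to $\partial K$. Time $t$ is *$x$-near-optimal* if $D_t\le x$. Let $\mu(x)$ be the Lebesgue measure of these times, and set
$$F(x)=\mathbb E[\mu(x)],\qquad J=\int_0^1\frac{dt}{(D_t+\varepsilon)^2},\qquad J'=\int_0^1\frac{dt}{\max(D_t,\varepsilon)^2}.$$

The one-dimensional version of $J$ appears in Calvin et al. (2017). The usual optimism argument links it to the number of samples.

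**Lemma 1.** *If OOH($w$) splits $I$ when all current intervals are $w$-tame, then $D_t\le2\sqrt{w|I|}$ on $I$. If all intervals of the run are $w$-tame, it returns an $\varepsilon$-solution and $N\le1+18wJ$.*

*Proof.* Tameness gives $M(u)\le M_T(u)+\max_IG_I$ for all $u$. At termination, this proves correctness. When $I=[a,b]$ is split, it gives
$$D_a\le D(W(a),T)+G_I=\sqrt{w|I|},$$
and the first claim follows. Since $\varepsilon<\sqrt{w|I|}$, each half $I'$ of $I$ satisfies $18w\int_{I'}(D_t+\varepsilon)^{-2}dt\ge1$. Sum over the final intervals, noting that $N=1$ if nothing is split. ∎

We now turn to the geometry of the Brownian hull.

**Lemma 2.** *As $x\to0$,*
$$F(x)\sim\frac{4}{(d-1)!}\,x^2\ln^{d-1}\frac1{x^2}.$$

*Proof.* Put $m=d-1$ and $\ell=\ln(1/x^2)$. Let $K_n$ be the hull of $W$ on the grid $\{0,1/n,\dots,1\}$. Its facets are almost surely simplices. Let $F_n(x)$ be $1/n$ times the expected number of grid times $t$ with $W(t)$ within $x$ of $\partial K_n$. By uniform continuity of $W$,
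$$F(x')\le\liminf_nF_n(x)\le\limsup_nF_n(x)\le F(x)\qquad(x'<x).\tag{2}$$
We always let $n\to\infty$ before $x\to0$.

*Step 1: the path seen from a facet.* This is the decomposition used in the work on facets cited above. Fix grid times $t_0<\dots<t_m$ with gaps $g_j=t_j-t_{j-1}=k_j/n$. Let $V_i=W(t_i)$ and $X_j=V_j-V_{j-1}$. Let $\Phi$ be the simplex with vertices $V_i$, and let $\Pi$ be the span of the $X_j$.

Given the $X_j$, the walk consists of two free end pieces and of $m$ centered bridges added to the edges. These are independent isotropic Gaussian processes. Their components normal to $\Pi$ are independent of their components in $\Pi$ and have a law that does not depend on the $X_j$. The simplex is a facet exactly when all the normal components have the same sign.

A bridge of $k$ steps stays positive with probability $1/k$, and its conditional law is that of a bridge cyclically shifted at its minimum. Summed over $t_0$, the probabilities that both end pieces stay negative add up to 1, because they give the law of the location of the maximum of a walk with $n-\sum k_j$ steps. There are two choices of sign. Hence, for nonnegative translation-invariant functionals $f$,
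$$\mathbb E\sum_{\Phi\text{ facet of }K_n}f(\Phi,W)=\sum_{k_1+\dots+k_m\le n}\frac{2}{k_1\cdots k_m}\,\mathbb E_k[f].\tag{3}$$
Under $\mathbb P_k$, the $X_j\sim\mathcal N(0,g_j\mathrm{Id})$ are independent and the components in $\Pi$ are unconditioned. The normal components are independent cyclically shifted bridges, together with one walk split at its maximum.

As $k/n\to g$, this path converges in law, and we call the limit $\mathbb P_g$. Two classical results describe it. A Brownian bridge shifted at its minimum is a Brownian excursion, that is, a three-dimensional Bessel bridge (Vervaat, 1979). Given the arcsine-distributed time of its maximum, a Brownian motion splits there into two independent meanders (Denisov, 1984).

Attach each time to its nearest vertex time. This gives $2(m+1)$ *sides*, one before and one after each $t_i$. Consider the point $z$ of the path at time distance $\tau$ from $t_i$ on a given side. Let $R$ be its distance to the hyperplane of $\Phi$, and let $Y$ be its projection on that hyperplane. If the side lies in gap $j$, then with $\theta=\tau/g_j\le1/2$,
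$$Y=V_i\pm\theta X_j+\sqrt{\tau(1-\theta)}\,\xi,\tag{4}$$
where $\xi$ is standard Gaussian in $\Pi$. On the two outer sides, (4) holds with $\theta=0$. It also holds for finite $n$.

Let $\chi_k$ be the norm of a standard Gaussian vector in $\mathbb R^k$. Under $\mathbb P_g$, on an inner side, $R$ has the law of $\sqrt{\tau(1-\theta)}\,\chi_3$. An outer side has an arcsine length $b\in[0,g_0]$, where $g_0=1-\sum_{j\ge1}g_j$. By the formula for the meander density (Durrett, Iglehart and Miller, 1977, Equation 1.1), the density of $R$ at $y$, on the event $b>\tau$, is
$$\int_\tau^{g_0}\frac{db}{\pi\sqrt{b(g_0-b)}}\;\frac{\sqrt b\,y}{\tau^{3/2}}\,e^{-y^2/(2\tau)}\;\mathbb P\big[\sqrt{b-\tau}\,\chi_1\le y\big].$$
The last probability is at most $y\sqrt{2/(\pi(b-\tau))}$. Substituting this bound gives exactly the density of $\sqrt\tau\chi_3$. By dominated convergence, the relative loss vanishes as $y^2/(g_0-\tau)\to0$.

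Now put $\tau=\alpha x^2$, and define
$$\psi(\alpha)=\mathbb P[\alpha\chi_3^2\le1],\qquad Q=\big[x^2\ell^8,\tfrac1{2m}\big]^m,\qquad \nu(dg)=\frac{dg}{g_1\cdots g_m}.$$
Let $\rho$ be the $\mathbb P_g$-probability that the side reaches time distance $\tau$ and that $R\le x$ there. This event is independent of $(X,\xi)$. We have shown that
$$\rho\le\psi(\alpha/2)\ \text{ always},\qquad \rho\to\psi(\alpha)\ \text{ uniformly on }Q\text{ for fixed }\alpha.\tag{5}$$
Moreover, $\int_0^\infty\psi=\mathbb E[\chi_3^{-2}]=1$.

*Step 2: the angles of a facet.* Let $\beta_i$ be the fraction of directions of $\Pi$ that lie in the tangent cone of $\Phi$ at $V_i$. This cone consists of the vectors $\sum c_jX_j$ with
$$0\ge c_1\ge\dots\ge c_i,\qquad c_{i+1}\ge\dots\ge c_m\ge0.$$
We use the signed-permutation symmetry exploited by Kabluchko et al. (2017). If $g$ is drawn from $\nu$ normalized on $Q$, the $X_j$ are i.i.d. and symmetric. The coordinates of $\xi$ in the basis $(X_j)$ then have a law invariant under signed permutations, with no ties. So $\beta_i$ has mean $1/(2^mi!(m-i)!)$. These numbers sum over $i$ to $1/m!$, and $\nu(Q)\sim\ell^m$. Therefore
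$$\sum_{\text{sides}}\int_Q\mathbb E_g[\beta_i]\,\nu(dg)\sim\frac{2\ell^m}{m!}.\tag{6}$$

*Step 3: upper bound.* If $z\in K_n$ is within $x$ of the boundary, a facet containing its nearest boundary point has $R\le x$ and $Y\in\Phi$. We count all such pairs of a grid time and a facet, using (3). Pairs in which $z$ is a vertex of the facet contribute $O(n^{-1}\ln^mn)$ to $F_n(x)$.

For every $j$, the simplex lies in a slab of its hyperplane of width $|X_j|$, since $V_{j-1}$ belongs to the face opposite $V_j$. By (4), for finite $n$ as well as in the limit,
$$\mathbb P[Y\in\Phi]\le C\sqrt{g_{\min}/\tau},\qquad g_{\min}=\min_{1\le j\le m}g_j.\tag{7}$$
The average of this bound over grid times is at most $C\sqrt{g_{\min}}$. Hence, uniformly in $n$, facets with $g_{\min}\le x^5$ contribute at most
$$C\sum_{k\le nx^5}\frac1k\sqrt{\frac kn}\Big(1+\ln\frac nk\Big)^{m-1}\le Cx^{5/2}\ell^{m-1}=o(x^2).$$
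On $Q'=\{g_{\min}\ge x^5,\ g_0\ge0\}$, the weights in (3) converge to the finite measure $2\nu$. The condition $\{R\le x,\ Y\in\Phi\}$ is closed, so
$$\limsup_nF_n(x)\le o(x^2)+2x^2\sum_{\text{sides}}\int_0^\infty d\alpha\int_{Q'}\rho\;\mathbb P_g[Y\in\Phi]\,\nu(dg).$$
The inner integral is at most $(3\ell)^m\psi(\alpha/2)$. After division by $\ell^m$, dominated convergence lets us work at fixed $\alpha$.

By (7), the region $g_{\min}\le x^2/\ell$ contributes $o(\ell^m)$. The rest of $Q'\setminus Q$ has $\nu$-measure $O(\ell^{m-1}\ln\ell)$. Uniformly on $Q$, the shift $\theta X_j/\sqrt{\tau(1-\theta)}$ tends to 0 in probability. It changes the law of $\xi$ by $o(1)$ in total variation, so $\mathbb P_g[Y\in\Phi]\le\mathbb E_g[\beta_i]+o(1)$. Now (2), (5) and (6) give $F(x)\le(4/m!+o(1))x^2\ell^m$.

*Step 4: lower bound.* One time may be close to several facets, so we share it among them according to area. Let $r=x\ell^3$, let $\mathbb B(z,r)$ denote a ball, and let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$. For a point $z$ of a polytope $P$, call a facet *close* if its hyperplane is within $x$ of $z$. Put
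$$A(z)=\frac1{\omega_mr^m}\sum_{\Phi\text{ close}}\operatorname{area}\big(\Phi\cap\mathbb B(z,r)\big).$$
Then $A(z)=0$ unless $z$ is within $x$ of $\partial P$. Also $A(z)\le C$, since the surface area of convex bodies is monotone under inclusion. We claim that if $P$ has diameter at most $\ell$ and contains a ball $\mathbb B(o,1/\ell)$, then
$$A(z)\le(1+4/\ell)^m.\tag{8}$$

To prove this, let $z'=z+2x\ell(z-o)$, so that $|z'-z|\le2x\ell^2$. For a close facet with outer normal $v$ and hyperplane $\langle v,\cdot\rangle=h$, we have $\langle v,z-o\rangle\ge1/\ell-x\ge1/(2\ell)$. Thus
$$h\le\langle v,z'\rangle\le h+2x\ell^2.$$
The convex cone $\Gamma=\{y:\langle v,y-z'\rangle\le0\text{ for all close facets}\}$ therefore contains $P$. The outer normal ray from any point of a close facet meets $\partial\Gamma$ within distance $2x\ell^2$. So the set measured by $A(z)$ lies in the image of $\partial\Gamma\cap\mathbb B(z',r+4x\ell^2)$ under the nearest-point projection onto $P$, which is 1-Lipschitz.

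In a ball around its apex, the boundary of a convex cone has no more area than a hyperplane through the apex. This follows from Crofton's formula on the sphere, since almost every great circle meets that boundary at most twice. This proves (8).

For large $n$, the polytope $K_n$ meets both conditions of the claim except with probability $O(e^{-c\ell^2})=o(x^2)$. For the diameter, this is a Gaussian tail bound. For the ball, cut $[0,1]$ into $\lfloor c\ell^2\rfloor$ equal pieces. Their hulls independently have inradius above $1/\ell$ with probability at least $1/2$.

Average $A(W(t))$ over the grid, apply (3), keep only $g\in Q$, and let $n\to\infty$. By (2) and (8),
$$(1+o(1))F(x)+o(x^2)\ge2x^2\sum_{\text{sides}}\int_0^\infty\! d\alpha\int_Q\mathbb E_g\Big[\mathbf 1_{\{R<x\}}\frac{\operatorname{area}(\Phi\cap\mathbb B(z,r))}{\omega_mr^m}\Big]\nu(dg),$$
where the indicator vanishes if the side does not reach time distance $\alpha x^2$.

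Fix $\alpha$. On $\{R<x\}$, (4) gives $|z-V_i|/r\to0$ in probability. The least singular value of $(X_1,\dots,X_m)$ is at least $x\ell^4=r\ell$ times that of a standard Gaussian $d\times m$ matrix. A point $V_i+\sum c_jX_j$ of the tangent cone lies in $\Phi$ if all $|c_j|\le1/2$. So, with probability tending to 1, $\Phi$ agrees with this cone inside $\mathbb B(V_i,2r)$.

The area ratio, which is at most 1, is therefore $\beta_i+o(1)$ in probability, uniformly on $Q$. Fatou's lemma, (5) and (6) give $F(x)\ge(4/m!-o(1))x^2\ell^m$. ∎

We have $J=\int_0^\infty2\mu(x)(x+\varepsilon)^{-3}dx$ and $J'=\int_\varepsilon^\infty2\mu(x)x^{-3}dx$. Lemma 2 thus yields
$$\mathbb E[J]\sim\mathbb E[J']\sim H:=\frac{2^{d+2}}{d!}\ln^d\frac1\varepsilon,\qquad F(x)\preceq x^2\quad(x\ge\eta^2).\tag{9}$$
Theorem 1 asserts that $N^*\sim\lambda H/2$. Both bounds rely on the fact that near-optimal intervals are so few that all of them are tame at a width much smaller than $\lambda$.

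**Definition 3.** Event $\mathcal G$ is that every dyadic $I$ with $|I|\ge\eta^3$ and $\min_{t\in I}D_t\le3\sqrt{\lambda|I|}$ is $w_0$-tame.

**Lemma 3.** *We have $\mathbb P[\mathcal G^c]\preceq e^{-w_0/(2d)}$ and $\mathbb E[J^2]\preceq1$.*

*Proof.* Fix a dyadic length $s\ge\eta^3$ and $y\ge\sqrt s$. For each dyadic $I$ of length $s$, let $Z_I\in[0,1]$ be a function of the increments of $W$ on $I$, with $\mathbb E[Z_I]\le\zeta$. We first show that
$$\mathbb E\sum_IZ_I\,\mathbf 1\{\min_{t\in I}D_t\le y\}\preceq\frac{\zeta y^2}s+\eta^{17}.\tag{10}$$
Resample the increments on $I$. This gives a Brownian motion $\tilde W$ independent of $Z_I$, with depths $\tilde D_t$. If $I$ is $w_2$-tame for both paths, they differ by at most $2\sqrt{w_2s}$, so their depths differ by at most $4\sqrt{w_2s}$. Then $\min_ID_t\le y$ forces $\tilde D_t\le y+6\sqrt{w_2s}$ throughout $I$. The term of $I$ in (10) is therefore at most
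$$\frac\zeta s\int_I\mathbb P\big[D_t\le y+6\sqrt{w_2s}\big]\,dt+4d\eta^{20}.$$
Summing over $I$ and using (9) proves (10).

For the first claim, let $Z_I$ indicate that $I$ is not $w_0$-tame, and take $y=3\sqrt{\lambda s}$. Use (1) and sum over the $O(L)$ lengths.

For the second claim, fix $x\in[\varepsilon,1]$ and a dyadic $s_0\in(x^2/2,x^2]$. The quantity $\mu(x)^2$ measures pairs of $x$-near-optimal times. Pairs in one dyadic interval of length $s_0$ contribute at most $s_0F(x)\preceq x^4$ in expectation.

Every other pair lies in opposite halves $I',I''$ of a dyadic $I$ of length $s>x^2$. Let $\mu_{I'}$ be the measure of $\{t\in I':D(W(t),I')\le x\}$. This set contains the $x$-near-optimal times of $I'$. By scaling,
$$\mathbb E[\mu_{I'}]=\tfrac s2F\big(x\sqrt{2/s}\big)\preceq x^2,$$
and the two halves are independent. Apply (10) with $Z_I=\mu_{I'}\mu_{I''}$ and $y=\sqrt s$, then sum over $s$. This gives $\mathbb E[\mu(x)^2]\preceq x^4$.

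Hence $\|\mu(x)\|_2\preceq\min(1,(x+\varepsilon)^2)$ for all $x>0$. Minkowski's inequality in the integral formula for $J$ finishes the proof. ∎

By Lemma 1, OOH($w_2$) is correct on $\mathcal C$ and uses at most $1+18w_2J$ evaluations there. It never uses more than $\eta^{-3}$. By (1) and Lemma 3, its cost $N_2$ satisfies $\mathbb E[N_2^2]\preceq1$. Cauchy–Schwarz then gives
$$\mathbb E[N_2\mathbf 1_{\mathcal B}]=o(1)\quad\text{for any event }\mathcal B\text{ of negligible probability}.\tag{11}$$

We use one more standard fact. Consider any algorithm that evaluates $W(1)$, and condition on its observations and its internal randomness. Between consecutive evaluated times, $W$ then consists of independent Brownian bridges. This follows by induction on the number of evaluations, since each choice, including stopping, depends only on the past. On such a cell $[a,b]$, the process $\langle u,W\rangle$ exceeds a level lying $y_a,y_b\ge0$ above its two endpoint values with conditional probability
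$$\exp\big(-2y_ay_b/(b-a)\big).\tag{12}$$

**Proposition 1.** *Algorithm 2 is $(\varepsilon,\delta)$-correct.*

*Proof.* The fallback errs with probability at most $\mathbb P[\mathcal C^c]\le\delta/2$. Suppose instead that the algorithm stops in step 3, and condition on its observations.

On each cell of $I=[a,b]$, the linear interpolation stays within $\kappa r_I$ of $W(a)$. If the centered bridge on that cell has norm at most $(1-\kappa)r_I$, then $D(W(t),T_1)\ge-\varepsilon$ on the cell. Take a $\kappa$-net of the sphere with at most $(3/\kappa)^d$ points. A vector of norm above $(1-\kappa)r_I$ has scalar product above $(1-\kappa)^2r_I$ with some net point. By (12), the cell fails with probability at most
$$(3/\kappa)^d\exp\big(-2(1-\kappa)^4r_I^2k_I/|I|\big)\le(3/\kappa)^de^{-(1+\kappa)\lambda}.$$
There are at most $n_{\max}=e^{\kappa^6\lambda}$ cells, so the total is at most $\delta/2$. ∎

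**Proposition 2.** *Algorithm 2 has $\mathbb E[N]\le(1+o(1))\lambda H/2$.*

*Proof.* Work on $\mathcal G$, and first ignore the budget $n_{\max}$. We check by induction that all intervals of step 1 are $w_0$-tame, hence also $w_1$-tame. This holds for $[0,1]$, on which $\min D_t=0$. By Lemma 1, each half $I'$ of a split interval has $D_t\le2\sqrt{2w_1|I'|}\le3\sqrt{\lambda|I'|}$, so Definition 3 applies to it.

The stopping rule gives $r_I\ge\sqrt{w_1|I|}$. Therefore $|W(t)-W(a)|\le\kappa r_I$ on $I=[a,b]$, and the test passes. By Lemma 1, $T_1$ is an $\varepsilon$-solution, so $r_I\ge\max(D_a,\varepsilon)$. It follows that $\max(D_t,\varepsilon)\le(1+\kappa)r_I$ on $I$. Steps 1–2 thus request
$$\sum_Ik_I\le N':=1+18w_1J+(1+6\kappa)(1+\kappa)^2\,\frac{\lambda J'}2$$
evaluations. By (9), $\mathbb E[N']=(1+o(1))\lambda H/2\preceq1$.

The fallback has probability at most $\mathbb P[\mathcal G^c]+\mathbb E[N']/n_{\max}$, which is negligible. By (11), it costs $o(1)$ in expectation. Off $\mathcal G$, steps 1–2 contribute at most $n_{\max}\mathbb P[\mathcal G^c]=o(1)$, by Lemma 3. ∎

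The next proof shows that every correct algorithm must sample about as densely as Algorithm 2, at every time $t$.

**Proposition 3.** *Every $(\varepsilon,\delta)$-correct algorithm has $\mathbb E[N]\ge(1-o(1))\lambda H/2$.*

*Proof.* At the price of one evaluation, assume $1\in T$. Let $p$ be the conditional probability of failure when the algorithm stops. Since $\mathbb E[p]\le\delta$, the event $\mathcal A=\{p\le\delta^{1-\kappa}\}$ fails with probability at most $\delta^\kappa$, which is negligible.

On $\mathcal A$, (12) shows that every final cell $[a,b]$ and every unit vector $u$ satisfy
$$2y_ay_b\ge(1-\kappa)\lambda(b-a),\qquad\text{where } y_t=M_T(u)+\varepsilon-\langle u,W(t)\rangle.\tag{13}$$
We claim that on $\mathcal A\cap\mathcal G$, every $t\in[a,b]$ satisfies
$$D_t+\varepsilon\ge\Big(\sqrt{\tfrac{1-\kappa}2}-6\kappa^2\Big)\sqrt{\lambda(b-a)}.\tag{14}$$
We may assume $D_t+\varepsilon\le\sqrt{\lambda(b-a)}$. Take a dyadic $s$ with $b-a\le s<2(b-a)$, so that $s\ge\varepsilon^2/\lambda\ge\eta^3$. By Definition 3, a dyadic interval of length $s$ containing $t$ is $w_0$-tame. Its neighbors then have minimal depth at most $\sqrt{\lambda s}+2\sqrt{w_0s}$, so they are $w_0$-tame too. Hence $W(a)$ and $W(b)$ are within $4\sqrt{w_0s}\le6\kappa^2\sqrt{\lambda(b-a)}$ of $W(t)$.

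Choose $u$ attaining the minimum that defines $D_t$. Then
$$\max(y_a,y_b)\le D_t+\varepsilon+6\kappa^2\sqrt{\lambda(b-a)},$$
and (13) gives (14).

By (14), each cell contributes at most $(2+o(1))/\lambda$ to $J$. Thus $N\ge(1-o(1))\lambda J/2$ on $\mathcal A\cap\mathcal G$. By Lemma 3 and Cauchy–Schwarz, the complement of this event contributes $o(1)$ to $\mathbb E[J]$. Conclude with (9). ∎

Propositions 1–3 prove Theorem 1.

*Proof of Corollary 1.* For the upper bound, output $\operatorname{conv}W(T)$. For the lower bound, we may assume $1\in T$ and $\mathbb E[N]\le L^{d+2}$. Let $p$ be the conditional probability that $\hat K$ is wrong. By Markov's inequality, the event $\{p\le\delta^{1/2},\ N\le\delta^{-1/20}\}$ fails with negligible probability.

On this event, we claim that the support function $\hat M$ of $\hat K$ satisfies $\hat M\le M_T+2\varepsilon$. Suppose that this fails at $u$. With conditional probability at least $1/2$, the process $\langle u,W\rangle$ reaches $\hat M(u)-\varepsilon$. So it does on some particular cell with probability $q\ge1/(2N)$. For this level, $y_a,y_b>\varepsilon$ in (12), and raising the level by $2\varepsilon$ at most triples each of them. Hence
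$$p\ge q^9\ge2^{-9}\delta^{9/20}>\delta^{1/2},$$
a contradiction.

On this event, then, $T$ is a $3\varepsilon$-solution whenever $\hat K$ is right. Off it, run OOH($w_2$), which costs $o(1)$ in expectation by (11). The resulting algorithm is $(3\varepsilon,2\delta)$-correct, and Theorem 1 applies to it. ∎

## 5 An independent check of the constant

This comparison is heuristic and plays no role in the proofs. Suppose that the hull looks locally like a half-space with a uniform normal $u$. For a fixed unit vector $v$, the point $W(t)+xv$ then lies outside it when $D_t<x\langle u,v\rangle$. Since $\mathbb E[\max(\langle u,v\rangle,0)^2]=1/(2d)$, Lemma 2 predicts the probability
$$\frac{2^d}{d!}\,x^2\ln^{d-1}\frac1x$$
for a uniform time $t$. The hull of a Brownian bridge has the same law when seen from any fixed time. Kabluchko (2026, Theorem 1.2) proves exactly this asymptotic, by another method, for the probability that the hull of a bridge misses a point at distance $x$ from its start.

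## 6 Conclusion and possible extensions

Optimizing a $d$-dimensional Brownian path in every direction takes asymptotically $\frac{2^{d+1}}{d!}\ln^d(1/\varepsilon)\ln(1/\delta)$ evaluations. The optimal sampling density at depth $D\gg\varepsilon$ is $\ln(1/\delta)/(2D^2)$, and Lemma 2 says how long the path spends at each depth.

Two extensions remain open.

1. Theorem 1 does not cover fixed $\delta$, or $\delta$ equal to a power of $1/\ln(1/\varepsilon)$. We expect an additional term of order $\ln^d(1/\varepsilon)\ln\ln(1/\varepsilon)$ there. Our approach would need concentration of $J$ and a version of Lemma 3 without logarithmic losses.
2. The diameter of $K$ is determined by a single unknown direction. We do not know whether it can be found in every dimension at the one-dimensional rate.
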